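# The Price of Biased Aggregation in FL: A Sharp Exponent for the Learning Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server often weights its clients differently from the objective it wants to minimize, and it may change the weights at every round. This leaves a learning error that further training does not remove. For smooth, strongly convex losses with heterogeneity $\Gamma$, the existing bounds on this error grow at least linearly with the condition number $\kappa$. We determine the true growth. If the ratios between aggregation weights and target weights stay in $[\pi,\Pi]$, with $0<\pi<1<\Pi$, the worst-case error is $\Gamma\kappa^{\theta+o(1)}$, where $\theta=(\Pi-\pi)/(\Pi+\pi)<1$. If they stay in $[1-\theta,1+\theta]$, it is $\Gamma[(1+\kappa\theta)^{\Theta(\theta)}-1]$, uniformly in $\kappa$ and $\theta$. The upper bounds allow local steps, gradient noise, adaptive weights and client sampling, and they need no bound on the gradients. The lower bounds use exact gradients and weights fixed in advance.

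## 1 Introduction

Many datasets are spread over devices or institutions that cannot pool them. *Federated Learning* (FL) [McMahan et al., 2017] trains a single model on such data by alternating local computation on the *clients* with averaging on a *server*. Algorithm 1 gives the protocol studied here, and Table 1 collects the notation.

> **Algorithm 1: FL with general aggregation coefficients**
>
> For each communication time $t=0,E,2E,\dots$:
>
> 1. The server chooses a probability vector $\alpha_t$ and sends $w_t$ to the clients.
> 2. Client $i$ starts from $w_t^i=w_t$ and runs $w^i_{s+1}=w^i_s-\eta_sg_i(w^i_s)$ for $t\le s<t+E$.
> 3. The server sets $w_{t+E}=\sum_i\alpha_t^iw^i_{t+E}$.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $N$, $E$ | number of clients, local steps per round |
| $F_i$, $g_i$ | loss and stochastic gradient of client $i$ |
| $p_i>0$ | target weights, summing to 1 |
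| $F=\sum_ip_iF_i$ | global loss, with minimizer $w^\star$ |
| $F^\star$, $F_i^\star$ | minimum values of $F$ and $F_i$ |
| $\Gamma=F^\star-\sum_ip_iF_i^\star$ | heterogeneity |
| $\kappa=L/\mu$ | condition number |

FedAvg corresponds to $\alpha_t=p$. A server may depart from this choice on purpose, to favor clients with a high loss, or because some clients are hard to reach. The quantity $\limsup_t\mathbb E[F(w_t)]-F^\star$, called the *learning error*, can then be positive.

### 1.1 The Challenges from Biased Aggregation in FL

Cho et al. (2022) analyzed biased client selection and bounded the learning error by

$$\tfrac83\,\kappa\,\Gamma\,(\tilde\rho/\bar\rho-1),\tag{1}$$

where $\bar\rho$ and $\tilde\rho$ measure the skew of the selection. Ben Mansour et al. (2023), our starting point, carried this analysis over to aggregation coefficients. Their main theorem is a recursion for $\mathbb E\|w_t-w^\star\|^2$. It gives (1), and hence the bound $\frac83\kappa\Gamma(\Pi/\pi-1)$ when $\pi\le\alpha_t^i/p_i\le\Pi$. Both works assume bounded gradients.

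Other bounds are quadratic in the mismatch of the weights. For a fixed surrogate objective, they involve a $\chi^2$ or total variation distance [Wang et al., 2020; Rodio et al., 2023]. For time-varying relative errors of sufficiently small size $\theta$, Morishita (2026) obtains an error of order $\theta^2G^2/\mu$, where $G$ measures gradient dissimilarity, and shows that this is sharp in terms of $G$. Since $G^2$ can be of order $L\Gamma$, the resulting guarantee in terms of $\Gamma$ is $\kappa\theta^2\Gamma$.

To our knowledge, all existing bounds in terms of $\Gamma$ for arbitrary time-varying weights are thus at least linear in $\kappa$. We replace $\kappa$ by $\kappa^\theta$ and prove that this exponent is optimal. We also show that the order $\kappa\theta^2\Gamma$ is correct only while $\kappa\theta=O(1)$.

The upper bound tracks a Moreau envelope of $F$ whose parameter decreases along the run. Davis and Drusvyatskiy (2019) used the envelope as a potential. Versions with a decreasing parameter were recently used for the last iterate of unbiased SGD [Grimmer and Shen, 2026; Condat and Richtárik, 2026; Ou et al., 2026]. They are closely related to the moving comparison points of Zamani and Glineur (2023), with which Attia et al. (2025) obtained fractional powers of the horizon for large steps. Our contribution is the analysis under biased weights, the resulting exponent, and the construction that attains it.

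## 2 The Learning Error of Biased Aggregation: The Upper-Bound Side

We place the distance recursion of Ben Mansour et al. (2023) at one end of a family of recursions. Moving through this family during training leads from distances to losses without paying a factor $\kappa$.

### 2.1 Framework of Analysis & Preliminaries

The learning rates $\eta_s$ are positive, deterministic and nonincreasing. Let $\mathcal F_t$ be the history up to the computation of $w_t$. The vector $\alpha_t$ may be random and may depend on $\mathcal F_t$ in any way, but it is fixed before the mini-batches of the round are drawn. We write $q_t=\mathbb E[\alpha_t\mid\mathcal F_t]$. Client sampling is included, since coefficients may vanish.

**Assumption 1** (*$L$-smoothness*). Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (*$\mu$-convexity*). Every $F_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3** (*noise*). Given $\alpha_t$ and everything before step $s$, the vectors $g_i(w_s^i)$ are independent, have means $\nabla F_i(w_s^i)$, and have variance at most $\sigma^2$.

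Let $\nu\le1$ be a constant with $\sum_i(\alpha_t^i)^2\le\nu$ for all $t$. Independence across clients is needed only to take $\nu<1$. We do not assume bounded gradients.

Set $f_i=F_i-F_i^\star\ge0$, $f_\alpha=\sum_i\alpha^if_i$ and $f=f_p=F-F^\star+\Gamma$. The *weighting skew* at $w$ is the ratio $f_{q_t}(w)/f(w)$. We fix constants $0<\bar\rho\le\tilde\rho\le\hat\rho$, with $\hat\rho\ge1$, such that almost surely at every round

$$f_{q_t}(w_t)\ge\bar\rho f(w_t),\qquad f_{q_t}(w^\star)\le\tilde\rho\,\Gamma,\qquad f_{q_t}(w)\le\hat\rho f(w)\ \text{ for all }w.\tag{2}$$

The first two constants are those of (1). The third always exists, since $1/\min_ip_i$ satisfies the last inequality.

For $0<\lambda<\infty$, define the rescaled Moreau envelope and its limit:

$$U_\lambda(w)=\min_z\Big\{\lambda\,(F(z)-F^\star)+\tfrac12\|w-z\|^2\Big\},\qquad U_\infty(w)=\tfrac12\|w-w^\star\|^2 .$$

Taking $z=w^\star$ shows that $U_\lambda\le U_\infty$.

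**Lemma 1.** *Let $z$ attain the minimum in $U_\lambda(w)$. Then:*

- *(a) $f(w)\ge f(z)+(\mu+2/\lambda)\,\frac12\|w-z\|^2$;*
- *(b) $F(w)-F^\star\le(L+1/\lambda)\,U_\lambda(w)$;*
- *(c) $\frac12\|\nabla F(w)\|^2\ge(\mu+1/\lambda)\big(F(w)-F^\star-U_\lambda(w)/\lambda\big)$.*

For each communication time $t$, define $h_t$, $\varepsilon_t$ and $v_t$ by

$$1-\mu h_t=\prod_{s=t}^{t+E-1}(1-\mu\eta_s),\qquad\varepsilon_t=6LE\eta_t,\qquad v_t=\eta_t\sigma^2\Big(\frac\nu2+2LE\eta_t\Big).$$

When $\varepsilon_t\le1/2$, the effective step $h_t$ lies in $[\eta_t,E\eta_t]$.

**Lemma 2.** *If $\varepsilon_t\le1/2$, every $\mathcal F_t$-measurable point $z$ satisfies*

$$\mathbb E\big[\tfrac12\|w_{t+E}-z\|^2\,\big|\,\mathcal F_t\big]\le(1-\mu h_t)\tfrac12\|w_t-z\|^2+h_t\big[f_{q_t}(z)-(1-\varepsilon_t)f_{q_t}(w_t)+v_t\big].$$

### 2.2 Main Theorem and Consequences

All statements of Section 2 are proved in Appendix A.

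**Theorem 3.** *Under Assumptions 1–3, suppose that $\varepsilon_t\le1/2$ and $0\le a\le(1-\varepsilon_t)\bar\rho$. Let $\lambda,\lambda'>0$ satisfy*

$$\lambda'=\big(1-(1+a)\mu h_t\big)\lambda-(a+\hat\rho)h_t .$$

*Then*

$$\mathbb E[U_{\lambda'}(w_{t+E})]\le\Big(1-(1+a)\mu h_t-\frac{2ah_t}{\lambda}\Big)\mathbb E[U_\lambda(w_t)]+h_t\big((\hat\rho-a)\Gamma+v_t\big).\tag{3}$$

*The inequality also holds for $\lambda=\lambda'=\infty$, with $\tilde\rho$ in place of $\hat\rho$.*

The case $\lambda=\infty$ is a recursion for the squared distance. The improvement comes from the extra contraction $2ah_t/\lambda$ at finite $\lambda$.

**Corollary 4.** *Let $\eta_t=\frac3{\mu(t+\gamma)}$ with $\gamma=36\hat\rho\kappa E$, and set*

$$\theta=\frac{\hat\rho-\bar\rho}{\hat\rho+\bar\rho},\qquad K=6\hat\rho\kappa,$$

$$\mathcal V_T=\frac{2\gamma\Gamma+6\nu\sigma^2/\mu}{T+\gamma}+\frac{72\kappa E\sigma^2}{\mu(T+\gamma)^2}+\frac{\mu\gamma^3\|w_0-w^\star\|^2}{(T+\gamma)^3}.$$

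*For every multiple $T$ of $E$,*

$$\mathbb E[F(w_T)]-F^\star\le\kappa\,\mathcal V_T+\kappa\,\frac{\tilde\rho-\bar\rho}{1+\bar\rho}\,\Gamma.\tag{4}$$

*For every multiple $T$ of $2E$ with $T\ge2\gamma\log K$,*

$$\mathbb E[F(w_T)]-F^\star\le32K^\theta(\log K)\,\mathcal V_T+2\,(K^\theta-1)\,\Gamma.\tag{5}$$

**Remark 5.** The error term in (4) is at most $3/8$ of (1) for all values of the parameters. The error term in (5) is always sublinear in $\kappa$. In exchange for dropping the gradient bound, we use a shift $\gamma$ larger than the earlier $4\kappa$ by a factor $9\hat\rho E$. The earlier $O(1/T)$ term contains the gradient bound, so it is not comparable with ours in general.

#### Error-free Framework

If $\Gamma=0$, both error terms vanish. The leading term of (5) is then of order $K^\theta(\log K)\,\nu\sigma^2/(\mu T)$. It does not depend on $E$, and it retains the variance reduction $\nu$ due to averaging.

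#### General Framework

Now let $\Gamma$ be arbitrary and fix $0<\pi<1<\Pi$. A probability vector $q$ is *admissible* if $\pi\le q^i/p_i\le\Pi$ for all $i$. A strategy is admissible if every $q_t$ is. In that case (2) holds with $\bar\rho=\pi$ and $\tilde\rho=\hat\rho=\Pi$. Put

$$\theta=\frac{\Pi-\pi}{\Pi+\pi},\qquad X=\kappa\,\frac{(\Pi-1)(1-\pi)}{\Pi-\pi}.\tag{6}$$

For $\pi=1-\theta$ and $\Pi=1+\theta$, this gives $X=\kappa\theta/2$. The next bound refines the error term of (5) when the weights are close to $p$.

**Corollary 6.** *Suppose that $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Every admissible strategy satisfies*

$$\limsup_{t\to\infty}\mathbb E[F(w_t)]-F^\star\le\big[(1+8\Pi^2X)^\theta-1\big]\,\Gamma .$$

### 2.3 Derived Aggregation Strategies

*Clipping.* Take any aggregation rule and project its output onto the probability vectors with $|\alpha^i/p_i-1|\le\theta$ for all $i$. By Corollary 6, the learning error is at most $[(1+16\kappa\theta)^\theta-1]\Gamma$. For a tolerance $0<\epsilon\le1$, the choice

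$$\theta=\frac{\log(1+\epsilon)}{\log(1+16\kappa)}$$

therefore guarantees an error of at most $\epsilon\Gamma$. At a fixed tolerance, the server may move the weights by a relative amount of order $1/\log\kappa$. The bounds of Section 1.1 allow at most $1/\sqrt\kappa$.

*FedSoftMax.* This rule of Ben Mansour et al. (2023) takes $\alpha_t^i$ proportional to $p_i\exp(\text{score}_t^i)$. If the scores within a round differ by at most $D$, the strategy is admissible with $\pi=e^{-D}$ and $\Pi=e^D$, so $\theta=\tanh D$. This remains true if the scores come from stale or noisy losses.

*FedMax($k$).* Suppose that $p$ is uniform and that the server averages the $k$ clients with the largest $f_i(w_t)$. Some coefficients vanish, but Corollary 4 applies with $\bar\rho=1$ and $\hat\rho=N/k$. This gives $\theta=(N-k)/(N+k)$.

## 3 The Learning Error of Biased Aggregation: The Lower-Bound Side

We now show that the exponent $\theta$ cannot be lowered.

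### 3.1 Worst-Case Framework

Fix $L$, $\mu$, $E$, and learning rates with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Define

$$\mathcal E^\star=\sup\ \frac{\limsup_t\mathbb E[F(w_t)]-F^\star}{\Gamma}.$$

The supremum ranges over all finite families of clients, in any dimension, that satisfy Assumptions 1–3 with $\Gamma>0$, and over all admissible strategies. The quantities $\theta$ and $X$ are as in (6).

### 3.2 Worst-Case Analysis

The proofs are in Appendix B.

**Theorem 7.**

- *(i) For all parameters, $\mathcal E^\star\ge(\Pi-\pi)X/(1+2X)$.*
- *(ii) For every $\epsilon>0$ and $\Pi_0>1$ there is $X_0=X_0(\epsilon,\Pi_0)$ such that*

$$1+\mathcal E^\star\ge X^{(1-\epsilon)\theta}\qquad\text{whenever }\Pi\le\Pi_0\text{ and }X\ge X_0.$$

*Both bounds are obtained with $\sigma=0$ and a deterministic sequence of coefficients.*

Part (i) uses two clients, in the spirit of the example of Morishita (2026). Part (ii) is the main construction, and it uses $O_\epsilon(\log X)$ clients and dimensions.

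**Corollary 8.** *For $\Pi\le\Pi_0$, the ratio*

$$\frac{\log(1+\mathcal E^\star)}{\theta\log(1+X)}$$

*lies between two positive constants that depend only on $\Pi_0$. It tends to $1$ as $X\to\infty$, uniformly in the other parameters. In particular, for fixed $\pi$ and $\Pi$,*

$$\mathcal E^\star=\kappa^{\frac{\Pi-\pi}{\Pi+\pi}+o(1)}\qquad(\kappa\to\infty).$$

**Remark 9.** The unbounded growth in $\kappa$ is caused by changing the coefficients over time. With a constant admissible $\alpha$, Lemma 2 shows that the iterates converge in mean square to the minimizer $z$ of $f_\alpha$. Since $\pi f(z)\le f_\alpha(z)\le f_\alpha(w^\star)\le\Pi\Gamma$, the error is then at most $(\Pi/\pi-1)\Gamma$.

### 3.3 Discussion & Final Remarks

For relative deviations of size $\theta$, Corollary 8 describes three regimes:

- While $\kappa\theta\le1$, the worst error has order $\kappa\theta^2\Gamma$.
- It then has order $\theta\log(1+\kappa\theta)\,\Gamma$, until this reaches $\Gamma$.
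- Beyond that point it grows as a power of $\kappa$, with limiting exponent $\theta$.

For example, weights within 10% of their targets cost $\kappa^{0.1+o(1)}\Gamma$ in the worst case. These statements concern the last iterate and the whole class of admissible strategies. A particular rule may do better.

#### Further directions of research

**Proposed Research Question 1.** For fixed $\pi$ and $\Pi$, is $\mathcal E^\star$ bounded below by a constant multiple of $\kappa^\theta$?

**Proposed Research Question 2.** What is the exponent for quadratic losses, or in a fixed dimension?

## References

- A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
- A. Ben Mansour, G. Carenini, A. Duplessis. Tackling computational heterogeneity in FL: a few theoretical insights. arXiv:2307.06283, 2023.
- Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. AISTATS, 2022. Preprint version: arXiv:2010.01243.
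- L. Condat, P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM Journal on Optimization, 2019.
- Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming, 2014.
- B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. AISTATS, 2020.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
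- G. Morishita. Who trains matters: federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.
- W. Ou, A. Paudice, X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
- A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, E. Leonardi. Federated learning under heterogeneous and correlated client availability. INFOCOM, 2023.
- S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
- J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## Appendix A. Proof of the Main Theorem & its Corollaries

We use two standard facts about a convex $L$-smooth function $g$. If $g\ge0$, then $\|\nabla g\|^2\le2Lg$. If $0\le\eta\le2/L$, the map $w\mapsto w-\eta\nabla g(w)$ is nonexpansive.

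**Proof (Lemma 1).** Let $d=\frac12\|w-z\|^2$. Optimality of $z$ gives $\nabla F(z)=(w-z)/\lambda$, so (a) is strong convexity at $z$.

Smoothness gives $F(w)\le F(z)+(L+2/\lambda)d$. The first fact, applied to $F-F^\star$, gives $d/\lambda\le L\lambda(F(z)-F^\star)$. Hence

$$F(w)-F^\star\le(1+L\lambda)(F(z)-F^\star)+(L+1/\lambda)d,$$

which is (b). Finally, strong convexity at $w$ gives

$$U_\lambda(w)/\lambda\ge F(w)-F^\star+\min_u\Big\{\langle\nabla F(w),u\rangle+\tfrac12(\mu+1/\lambda)\|u\|^2\Big\},$$

which is (c). ∎

**Proof (Lemma 2).** We follow the usual analysis of the averaged local iterates [Stich, 2019; Khaled et al., 2020]. Condition on $\mathcal F_t$ and on $\alpha=\alpha_t$. Write $w=w_t$, $\varphi=f_\alpha(w)$ and $\tau=E\eta_t$, so that $L\tau\le1/12$. Let $y_s=\sum_i\alpha^iw_s^i$ for $t\le s\le t+E$.

We first bound the drift. Let $D_s^i=(\mathbb E\|w_s^i-w\|^2)^{1/2}$. Nonexpansiveness and Assumption 3 give

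$$(D_{s+1}^i)^2\le\big(D_s^i+\eta_t\|\nabla f_i(w)\|\big)^2+\eta_t^2\sigma^2 .$$

By induction, $D^i_{t+k}\le k\eta_t\|\nabla f_i(w)\|+\sqrt k\,\eta_t\sigma$. Consequently,

$$\sum_i\alpha^i(D_s^i)^2\le S:=4L\tau^2\varphi+2\tau\eta_t\sigma^2,\qquad\Big\|\mathbb Ey_s-w+\sum_{t\le s'<s}\eta_{s'}\nabla f_\alpha(w)\Big\|\le\tau L\sqrt S.\tag{7}$$

Convexity of $f_\alpha$ then yields

$$\mathbb Ef_\alpha(y_s)\ge\varphi-2L\tau\varphi-\tau L\sqrt{2L\varphi S}\ge(1-3L\tau)\varphi-\tfrac12\tau L^2S.\tag{8}$$

Next let $V_s=\sum_i\alpha^i\|w_s^i-y_s\|^2$. The mean minimizes the weighted sum of squared distances, so $\mathbb EV_s\le S$. Assumptions 1 and 2, with Jensen's inequality, give

$$\sum_i\alpha^i\langle\nabla f_i(w_s^i),y_s-z\rangle\ge f_\alpha(y_s)-f_\alpha(z)-\tfrac L2V_s+\tfrac\mu2\|y_s-z\|^2,$$

$$\Big\|\sum_i\alpha^i\nabla f_i(w_s^i)\Big\|^2\le4Lf_\alpha(y_s)+2L^2V_s .$$

Expanding the square in $d_s=\frac12\mathbb E\|y_s-z\|^2$, we obtain

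$$d_{s+1}\le(1-\mu\eta_s)d_s+\eta_s\Big[f_\alpha(z)-(1-2L\tau)\mathbb Ef_\alpha(y_s)+(\tfrac12+L\tau)LS+\tfrac12\eta_t\nu\sigma^2\Big].$$

By (8), the bracket is at most

$$f_\alpha(z)-(1-5L\tau)\varphi+LS+\tfrac12\eta_t\nu\sigma^2\le f_\alpha(z)-(1-6L\tau)\varphi+v_t .$$

Iterate over the round, using $\sum_s\eta_s\prod_{s'>s}(1-\mu\eta_{s'})=h_t$. The resulting bound is affine in $\alpha$, so averaging over $\alpha_t$ replaces $\alpha$ by $q_t$. ∎

**Proof (Main Theorem).** Let $z$ attain the minimum in $U_\lambda(w_t)$, let $d=\frac12\|w_t-z\|^2$, and let $c$ be the coefficient of $\mathbb E[U_\lambda(w_t)]$ in (3). Lemma 2, condition (2) and Lemma 1(a) give

$$\begin{aligned}\mathbb E\big[\tfrac12\|w_{t+E}-z\|^2\,\big|\,\mathcal F_t\big]&\le(1-\mu h_t)d+h_t\big[\hat\rho f(z)-af(w_t)+v_t\big]\\&\le c\,d+h_t\big[(\hat\rho-a)f(z)+v_t\big].\end{aligned}$$

Use the same $z$ as a candidate in the minimum defining $U_{\lambda'}(w_{t+E})$. Since $f(z)=F(z)-F^\star+\Gamma$,

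$$\mathbb E[U_{\lambda'}(w_{t+E})\mid\mathcal F_t]\le\big(\lambda'+(\hat\rho-a)h_t\big)(F(z)-F^\star)+c\,d+h_t\big[(\hat\rho-a)\Gamma+v_t\big].$$

The relation between $\lambda$ and $\lambda'$ says exactly that $\lambda'+(\hat\rho-a)h_t=c\lambda$. The first two terms therefore add up to $c\,U_\lambda(w_t)$, which proves (3).

For $\lambda=\infty$, apply Lemma 2 with $z=w^\star$, and use $f_{q_t}(w^\star)\le\tilde\rho\Gamma$ and $f(w_t)\ge\Gamma+\mu U_\infty(w_t)$. ∎

Both corollaries rely on the following iterated form of (3). In the rest of this appendix, $b=\hat\rho$.

**Lemma 10.** *Let $t_0<T$ be communication times with $b\varepsilon_{t_0}\le1/2$, and let $\lambda>0$. Set*

$$a=(1-\varepsilon_{t_0})\bar\rho,\quad\ell=\frac{a+b}{(1+a)\mu},\quad\theta'=\frac{b-a}{b+a}\Big(1+\frac{2bE\eta_{t_0}}\lambda\Big),\quad P=\Big(1+\frac b{\mu\lambda}\Big)^{\theta'}.$$

*Define $\lambda_T=\lambda$ and, backwards in time, $\lambda_t+\ell=(\lambda_{t+E}+\ell)/(1-(1+a)\mu h_t)$. Then*

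$$\frac{\mathbb E[U_\lambda(w_T)]}\lambda\le P\,\frac{\mathbb E[U_\infty(w_{t_0})]}{\lambda_{t_0}}+(P-1)\Big(\Gamma+\frac{v_{t_0}}{b-a}\Big).$$

**Proof.** We have $a<b$ and $1\le\mu\ell\le b$. Also $(1+a)\mu h_t\le b\varepsilon_{t_0}/3<1$ for $t\ge t_0$. Hence $\lambda_t\ge\lambda$, and Theorem 3 applies to each pair $(\lambda_t,\lambda_{t+E})$. Put

$$m_t=\frac{\mathbb E[U_{\lambda_t}(w_t)]}{\lambda_t}+\Gamma+\frac{v_{t_0}}{b-a},\qquad x_t=\frac{(a+b)h_t}{\lambda_{t+E}}\le\frac{2bE\eta_{t_0}}\lambda .$$

Dividing (3) by $\lambda_{t+E}$ gives $m_{t+E}\le(1+\frac{b-a}{b+a}x_t)\,m_t$. Since $x\le(1+x)\log(1+x)$, this factor is at most $(1+x_t)^{\theta'}$. Moreover,

$$1+x_t=\frac{1+\ell/\lambda_{t+E}}{1+\ell/\lambda_t}.$$

The product telescopes, so $m_T\le(1+\ell/\lambda)^{\theta'}m_{t_0}\le Pm_{t_0}$. We conclude with $U_{\lambda_{t_0}}\le U_\infty$. ∎

**Proof (Corollary 4).** Here $b\varepsilon_t=\frac{\gamma}{2(t+\gamma)}\le\frac12$. Let $\delta_t=b\varepsilon_t\Gamma+v_t$. The first two terms of $\mathcal V_T$ add up to $4\delta_T$.

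*Proof of (4).* Set

$$u^\circ=\frac{(\tilde\rho-\bar\rho)\Gamma}{(1+\bar\rho)\mu},\qquad e_t=\big(\mathbb E[U_\infty(w_t)]-u^\circ\big)_+ .$$

Apply Theorem 3 with $\lambda=\infty$ and $a=(1-\varepsilon_t)\bar\rho$, and subtract $u^\circ$. Since $\bar\rho(\Gamma+\mu u^\circ)\le\tilde\rho\Gamma$,

$$e_{t+E}\le(1-\mu h_t)e_t+h_t\big[\varepsilon_t\bar\rho(\Gamma+\mu u^\circ)+v_t\big]\le(1-\mu h_t)e_t+h_t\delta_t .$$

The inequality $1-3/x\le(x/(x+1))^3$ and the bound $E\le\gamma/36$ give

$$1-\mu h_t\le\Big(\frac{t+\gamma}{t+E+\gamma}\Big)^3,\qquad(t+E+\gamma)^3h_t\le\frac{4E}\mu(t+\gamma)^2.\tag{9}$$

Multiply the recursion by $(t+E+\gamma)^3$ and sum over the $T/E$ rounds. As $(t+\gamma)^2\delta_t$ is nondecreasing, we get $\mu e_T\le\mathcal V_T$. Now (4) follows from $F-F^\star\le LU_\infty$.

*Proof of (5).* Apply Lemma 10 with $t_0=T/2$ and $\lambda=1/L$, and write $\varepsilon=\varepsilon_{t_0}$. Then $b\varepsilon\le1/(2\log K)$ and $\theta'=\frac{b-a}{b+a}(1+b\varepsilon/3)$. Since $0\le\frac{b-a}{b+a}-\theta\le\varepsilon$,

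$$0\le\theta'-\theta\le\tfrac43b\varepsilon,\qquad K^{\theta'}\le2K^\theta,\qquad\frac{\theta'}{b-a}\le\frac43.$$

By (9) and $T\ge2\gamma$, we have $\lambda_{t_0}+\ell\ge(3/2)^3\ell$, so $\lambda_{t_0}\ge\ell$. Therefore

$$\frac{\mathbb E[U_\infty(w_{t_0})]}{\lambda_{t_0}}\le\frac{u^\circ+e_{t_0}}\ell\le\theta'\Gamma+\mathcal V_{t_0}.$$

Also $P\le(K/3)^{\theta'}$, which implies $P(1+\theta')\le K^{\theta'}$ and $P-1\le K^{\theta'}\theta'\log K$. Lemmas 1(b) and 10 now give

$$\begin{aligned}\mathbb E[F(w_T)]-F^\star&\le2(K^{\theta'}-1)\Gamma+2K^{\theta'}\big(\mathcal V_{t_0}+\tfrac43v_{t_0}\log K\big)\\&\le2(K^\theta-1)\Gamma+2K^{\theta'}\big(\mathcal V_{t_0}+\tfrac43\delta_{t_0}\log K\big).\end{aligned}$$

The second line uses $K^{\theta'}-K^\theta\le K^{\theta'}(\theta'-\theta)\log K$. Finally, $4\delta_{t_0}\le\mathcal V_{t_0}\le8\mathcal V_T$ and $\log K\ge3/2$, so the last parenthesis is at most $8\mathcal V_T\log K$. ∎

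**Proof (Corollary 6).** Put $\chi^2=(\Pi-1)(1-\pi)$, $Y=\kappa\chi^2/\theta\le2\Pi X$ and $\lambda=1/(2\mu Y)$.

In Lemma 10, first let $T\to\infty$, so that $\lambda_{t_0}\to\infty$. Then let $t_0\to\infty$, so that $\theta'\to\theta$ and $v_{t_0}\to0$. This gives

$$\Gamma+\limsup_t\mathbb E[U_\lambda(w_t)]/\lambda\le M:=\Gamma(1+2\Pi Y)^\theta.\tag{10}$$

It remains to pass from the envelope to $f$. Let $\bar h_t=\sum_{s=t}^{t+E-1}\eta_s$. Smoothness, (7) and $f_{\alpha_t}\le f/\min_ip_i$ show that, for large $t$,

$$\mathbb E[f(w_{t+E})\mid\mathcal F_t]\le f(w_t)-\bar h_t\langle\nabla f(w_t),\nabla f_{q_t}(w_t)\rangle+C\bar h_t^2\,(1+f(w_t)),$$

where $C$ is deterministic and independent of $t$.

Let $r_i=q_t^i/p_i$. Expanding $\sum_ip_i(\Pi-r_i)(r_i-\pi)\ge0$ gives $\sum_ip_i(r_i-1)^2\le\chi^2$. By Cauchy–Schwarz, $\|\nabla f_{q_t}-\nabla f\|^2\le2L\chi^2f$. Hence

$$-\langle\nabla f,\nabla f_{q_t}\rangle\le-\tfrac12\|\nabla f\|^2+L\chi^2f .$$

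Note that $\mu+1/\lambda=\mu(1+2Y)$ and $L\chi^2=\mu\theta Y$. Lemma 1(c) and (10) then yield

$$\mathbb E[f(w_{t+E})]\le\big(1-\mu\bar h_t(1+2Y-\theta Y-o(1))\big)\mathbb E[f(w_t)]+\mu\bar h_t\big((1+2Y)M+o(1)\big).$$

Since $\bar h_t\to0$ and $\sum_t\bar h_t=\infty$,

$$\limsup_t\mathbb E[f(w_t)]\le\frac M{1-\theta Y/(1+2Y)}\le M\Big(\frac{1+2Y}{1+Y}\Big)^\theta\le\Gamma(1+4\Pi Y)^\theta .$$

The second step uses $(1-y)^\theta\le1-\theta y$. The third uses $(1+2\Pi Y)(1+2Y)\le(1+4\Pi Y)(1+Y)$. Subtracting $\Gamma$ completes the proof. ∎

## Appendix B. Proof of the Lower Bounds

Auxiliary symbols in this appendix are independent of those in Appendix A. We take $\sigma=0$ and write $\Delta=\Pi-\pi$, $j\wedge k=\min(j,k)$ and $j\vee k=\max(j,k)$.

Suppose that the coefficients are held at a fixed $\alpha$, and let $z$ minimize $f_\alpha$. For large $t$, Lemma 2 gives

$$\|w_{t+E}-z\|^2\le(1-\mu h_t)\|w_t-z\|^2+2h_t\varepsilon_tf_\alpha(z),\qquad\text{and hence }w_t\to z.\tag{11}$$

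**Proof (Theorem 7(i)).** Take two clients on $\mathbb R$, with $p_1=(1-\pi)/\Delta$ and $p_2=(\Pi-1)/\Delta$. Hold the coefficients at $\alpha=(\Pi p_1,\pi p_2)$. Let $z=p_1p_2\Delta/\mu=X/L$. On $[0,z]$ set

$$F_1'(w)=\mu w-p_2,\qquad F_2'(w)=\mu w+p_1,$$

and extend both derivatives continuously with slope $L$.

Then $w^\star=0$, and $z$ minimizes $f_\alpha$. By (11), the learning error is $\mu z^2/2=p_1p_2\Delta X/(2L)$. On the other hand, $f_2(0)=p_1^2/(2L)$ and $f_1(0)\le p_2z+p_2^2/(2L)$. Thus $0<\Gamma\le p_1p_2(1+2X)/(2L)$, and the bound follows. ∎

**Proof (Theorem 7(ii)).** We build a polygonal path along which the server can steer the model. Each edge passes the loss from one client to the next and multiplies it by about $A$. Each edge is also traversed $B$ times faster than the previous one. After $n$ edges the loss is about $A^n$, while the condition number is about $B^n$.

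Specifying a trajectory by its Gram matrix is an idea from performance estimation [Drori and Teboulle, 2014]. Using a new direction at each stage is familiar from last-iterate lower bounds [Harvey et al., 2019; Zamani and Glineur, 2023].

*Step 0: parameters.* Fix $0<\zeta<1/20$ with $18\zeta\le\epsilon$, and set

$$\pi'=\pi+4\zeta\Delta,\qquad\Pi'=\Pi-4\zeta\Delta,\qquad\Delta'=\Pi'-\pi',\qquad\theta'=\frac{\Delta'}{\Pi'+\pi'}=(1-8\zeta)\theta,$$

$$\vartheta=\frac{(1-4\zeta)\theta'}{1+4\zeta\theta'},\qquad r=1-\zeta,\qquad B=e^{\zeta^2},\qquad A=B^\vartheta .$$

These definitions give $\Delta'\ge\Delta/2$, $\Pi'\vartheta\le\Delta'$ and

$$(1-16\zeta)\theta\le\vartheta\le\theta,\qquad\frac{\vartheta}{1+\vartheta}=(1-4\zeta)\frac{\Delta'}{2\Pi'},\qquad\Pi(1-1/A)\le\zeta^2\Delta.\tag{12}$$

Let $n$ be the largest integer with

$$161\,n^7B^n\le\zeta^3X.\tag{13}$$

Then $n\zeta^2/\log X\to1$ as $X\to\infty$, at a rate that depends only on $\zeta$. We take $X_0$ large enough that $n\ge\max(7/\zeta,\Pi_0)$, and we put $\xi=n^{-3}$.

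*Step 1: the path.* For $l\ge0$ and $1\le j,k\le n$, define

$$g_l=\Delta'(1-r/A)\,r^l-\Pi'(1-1/A),\qquad Q_{jk}=A^{j\wedge k}B^{-(j\vee k)}g_{|j-k|}.$$

Since $\zeta\le1-r/A\le2\zeta$, we have $|g_l|\le2\zeta\Delta$. We claim that

$$Q\succeq\tfrac14\zeta^3\Delta\ \mathrm{diag}\big((A/B)^k\big)_{1\le k\le n}.\tag{14}$$

Let $x=(AB)^{-1/2}\ge1-\zeta^2$. Then $Q_{jk}=(A/B)^{(j+k)/2}x^{|j-k|}g_{|j-k|}$. It suffices to bound below by $\zeta^3\Delta/4$ the symbol of the Toeplitz matrix $(x^{|j-k|}g_{|j-k|})$. That symbol is

$$\Delta'(1-r/A)P_{rx}(\varphi)-\Pi'(1-1/A)P_x(\varphi),$$

where $P_y$ is the Poisson kernel

$$P_y(\varphi)=\sum_{l\in\mathbb Z}y^{|l|}e^{\mathrm il\varphi}=\frac{1+y}{1-y}\Big(1+\frac{2y(1-\cos\varphi)}{(1-y)^2}\Big)^{-1}.$$

From $1-rx\le\zeta+\zeta^2$ we get

$$\Delta'(1-r/A)P_{rx}(0)\ge\Delta'\,\frac{2-\zeta-\zeta^2}{1+\zeta}\ge2\Delta'(1-2\zeta).$$

From $P_x(0)=\coth((1+\vartheta)\zeta^2/4)$, the bounds $\coth y\le1+1/y$ and $1-1/A\le\vartheta\zeta^2$, and (12), we get

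$$\Pi'(1-1/A)P_x(0)\le\frac{4\Pi'\vartheta}{1+\vartheta}(1+\zeta)\le2\Delta'(1-3\zeta).$$

The ratio $P_y(\varphi)/P_y(0)$ is nonincreasing in $y$. At $y=rx$ it is at least $(\frac{1-rx}{1+rx})^2\ge\zeta^2/4$. The symbol is therefore at least $2\zeta\Delta'\cdot\zeta^2/4\ge\zeta^3\Delta/4$, which proves (14).

Choose a basis $d_1,\dots,d_n$ of $\mathbb R^n$ with Gram matrix $Q$. Set $z_0=0$ and $z_k=d_1+\dots+d_k$. The path consists of the edges $[z_{k-1},z_k]$. An affine function on $\mathbb R^n$ is specified by arbitrary values at $z_0,\dots,z_n$.

*Step 2: the required gradients.* For $l\ge0$, put

$$c_{-l}=\Pi'-\Delta'r^l,\qquad c_l=\pi'-\sum_{j=1}^lB^{-j}g_j .$$

For $1\le k\le n$, the affine function $\Lambda_k(y)=\pi'A^k-B^k\langle d_k,y-z_k\rangle$ satisfies

$$\Lambda_k(z_j)=A^{j\wedge k}c_{j-k}\qquad(0\le j\le n).\tag{15}$$

Indeed, the two sides agree at $j=k$, and both decrease by $B^kQ_{jk}$ from index $j-1$ to index $j$. For $j\le k$ this is the identity $c_{-l-1}/A-c_{-l}=g_l$. For $j>k$ it is the definition of $c_l$.

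For $l\le0$ we have $c_l\in[\pi',\Pi']$. For $l\ge1$, using $A\le B$,

$$c_l-\pi'\le\frac{\Pi'(1-1/A)}{B-1}\le\Pi'\vartheta\le\Delta',\qquad\pi'-c_l\le\Delta'\,\frac{1-r/A}{1-r/B}\le\Delta'.$$

Set $b_l=(\pi'-c_l)_+$. Then $b_l=0$ for $l\le0$, and for all $l$,

$$0\le b_l\le\Delta',\qquad|b_l-b_{l-1}|\le2\zeta\Delta,\qquad c_l+b_l\in[\pi',\Pi'].\tag{16}$$

*Step 3: the clients.* Let $H(y)$ equal $0$ for $y\le0$, $y^2/2$ on $[0,1]$, and $y-\frac12$ for $y\ge1$. This function is convex and 1-smooth. For $0\le j\le n$, define affine functions $\beta_j,s_j,\omega_j$ by

$$\beta_j(z_k)=\mathbf 1_{j=k},\qquad s_j(z_k)=A^{(j\wedge(k+1))-j},\qquad\omega_j(z_k)=A^{k-j}\,b_{j-k-1}/\Pi .$$

All these values lie in $[0,1]$. With $e_j=\xi B^{j-n}\le\xi$, set

$$\phi_j=A^je_j\,H(s_j+\beta_j/e_j),\qquad\psi_j=\Pi A^je_j\,H(\omega_j-\beta_j/e_j),$$

$$\Phi(w)=\sum_{j=0}^n\psi_j(w)+\frac\xi2\|w\|^2 .$$

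Let $m=(\Pi-1)(1-\pi)/\Delta^2$. For $0\le j\le n$, client $j$ has weight $p_j=m/(n+1)$ and loss $\Phi+\phi_j/p_j$. One further client has weight $1-m$ and loss $\Phi$. All losses are nonnegative and $\xi$-strongly convex, and $F=\Phi+\sum_j\phi_j$.

Given $u\in[\pi,\Pi]^{n+1}$, set $\alpha^j=u_jp_j$ for $j\le n$ and give the remaining mass to the last client. This vector is admissible because $m\le\min(\Pi-1,1-\pi)/\Delta$. It satisfies

$$\nabla f_\alpha=\nabla\Phi+\sum_ju_j\nabla\phi_j .$$

*Step 4: smoothness.* By (14), every affine function $\Lambda$ satisfies

$$\|\nabla\Lambda\|^2\le\frac4{\zeta^3\Delta}\sum_{k=1}^n(B/A)^k\big(\Lambda(z_k)-\Lambda(z_{k-1})\big)^2.$$

For $\beta_j$, the sum is at most $3(B/A)^j$. For $s_j$ and $\omega_j$, the values at $z_{k-1}$ and $z_k$ lie in $[0,\min(1,2A^{k-j})]$, so the sum is at most $2nB^nA^{-j}$. Thus $\phi_j$ and $\psi_j/\Pi$ are smooth with constant

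$$\frac8{\zeta^3\Delta}\Big(\frac{3B^j}{e_j}+2nB^ne_j\Big)\le L_1:=\frac{40n^3B^n}{\zeta^3\Delta}.$$

Since $m\Pi\le1$, every client loss is $(\xi+4nL_1/m)$-smooth. Since $m\Delta=X/\kappa\le1$, condition (13) gives

$$\frac{\xi+4nL_1/m}{\xi}\le\frac{161n^7B^n}{\zeta^3m\Delta}\le\kappa .$$

After multiplication by $\mu/\xi$, the losses satisfy Assumptions 1 and 2. We apply this rescaling only in Step 6. It changes no ratio of losses.

*Step 5: admissible coefficients produce the required gradients.* We prove two claims.

- (a) For every $w\in[z_{k-1},z_k]$, some admissible $\alpha$ has $\nabla f_\alpha(w)=-B^kd_k$.
- (b) Some admissible $\alpha$ has $\nabla f_\alpha(z_0)=0$.

Fix $w\in[z_{k-1},z_k]$. If $j\notin\{k-1,k\}$, then $\beta_j(w)=0$. If $j\in\{k-1,k\}$, then $s_j(w)=1$, $\omega_j(w)=0$ and $\beta_j(w)\ge0$. In both cases, at $w$,

$$H'(s_j+\beta_j/e_j)=s_j,\qquad H'(\omega_j-\beta_j/e_j)=\omega_j .$$

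Put $C_j=A^js_j(w)$ and $W_j=\Pi A^j\omega_j(w)$. Then $\nabla f_\alpha(w)$ is the gradient of the affine function

$$\Lambda(y)=\sum_ju_jC_j\big[\beta_j(y)+e_j(s_j(y)-s_j(z_0))\big]+\sum_jW_j\big[e_j\omega_j(y)-\beta_j(y)\big]+\xi\langle w,y\rangle .$$

Its vertex values are $\Lambda(z_i)=u_iC_i-W_i+R_i(u)$, where

$$R_i(u)=\sum_je_j\big[u_jC_j(s_j(z_i)-s_j(z_0))+W_j\omega_j(z_i)\big]+\xi\langle w,z_i\rangle .$$

Evaluating at the two ends of the edge and using (16), we find

$$1\le\frac{C_j}{A^{j\wedge k}}\le A,\qquad0\le\frac{W_j}{A^{j\wedge k}}\le\Delta,\qquad\Big|\frac{W_j}{A^{j\wedge k}}-b_{j-k}\Big|\le2\zeta\Delta.\tag{17}$$

The definitions and (12) also give

$$0\le s_j(z_i)-s_j(z_0)\le(1-A^{-n})s_j(z_i)\le\frac{n\Delta}\Pi A^{1+(i\wedge j)-j},$$

$$\omega_j(z_i)\le A^{(i\wedge j)-j},\qquad|\langle w,z_i\rangle|\le\sum_{l\le k}\sum_{l'\le i}|Q_{ll'}|\le n^2\Delta A^{i\wedge k}.$$

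Since $(j\wedge k)+(i\wedge j)-j\le i\wedge k$ and $A^2\le2$, every $u\in[\pi,\Pi]^{n+1}$ satisfies

$$|R_i(u)|\le\xi\big[(n+1)(2n+1)+n^2\big]\Delta A^{i\wedge k}\le\zeta\Delta A^{i\wedge k}.\tag{18}$$

Consider the continuous map on $[\pi,\Pi]^{n+1}$ whose $i$-th coordinate is

$$u\mapsto\frac{A^{i\wedge k}c_{i-k}+W_i-R_i(u)}{C_i}.$$

By (16)–(18), the numerator divided by $A^{i\wedge k}$ lies in

$$[\pi'-3\zeta\Delta,\ \Pi'+3\zeta\Delta]=[\pi+\zeta\Delta,\ \Pi-\zeta\Delta].$$

By (12), dividing this number by $C_i/A^{i\wedge k}\in[1,A]$ lowers it by at most $\zeta^2\Delta$. The map therefore sends the box into itself, and Brouwer's theorem gives a fixed point. At that point $\Lambda=\Lambda_k$ by (15), which proves (a).

For (b), take $w=z_0$ and $k=1$. Then $W_i=b_{i-1}$, $C_i\in[1,A]$ and $|R_i|\le2\zeta\Delta$. Since $\pi'+b_{i-1}\in[\pi',\Pi']$, the map with coordinates $(\pi'+b_{i-1}-R_i(u))/C_i$ also sends the box into itself. At a fixed point, $\Lambda$ is the constant $\pi'$.

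*Step 6: Algorithm 1 follows the path.* Rescale the losses by $\mu/\xi$. Let $z(\tau)$, for $0\le\tau\le\bar\tau$, traverse the path with velocity $(\mu/\xi)B^kd_k$ on edge $k$. Set $z(\tau)=z_n$ for $\tau>\bar\tau$. By (a), for each $\tau<\bar\tau$ there is an admissible $\alpha(\tau)$ such that $-\nabla f_{\alpha(\tau)}(z(\tau))$ is the right derivative of $z$ at $\tau$.

Let $\bar h_t$ be the sum of the learning rates in round $t$. By (7), a round maps $w$ to

$$w-\bar h_t\nabla f_{\alpha_t}(w)+O(\bar h_t^2),$$

uniformly in $\alpha_t$ and in $w$ within distance 1 of the path. The constants in this step may depend on the instance and on $E$, but not on $t$.

Start at a late communication time $t_1$ with $\|w_{t_1}-z_0\|\le1/2$. Let $\tau_t=\sum_{t_1\le s<t}\eta_s$, and use $\alpha_t=\alpha(\tau_t)$ until $\tau_t\ge\bar\tau$. Gradient steps are nonexpansive, so $\|w_t-z(\tau_t)\|$ grows by $O(\bar h_t^2)$ in a round that stays on one edge. It grows by $O(\bar h_t)$ in each of the at most $n$ rounds that cross a vertex. By induction the iterates stay within distance 1 of the path, and they finish within $\|w_{t_1}-z_0\|+O(\eta_{t_1})$ of $z_n$.

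By (b) and (11), the server can then bring the model back arbitrarily close to $z_0$, at an arbitrarily late time. Alternating the two phases gives a deterministic admissible sequence for which $z_n$ is a limit point of $(w_t)$. Hence $\limsup_tF(w_t)\ge F(z_n)$.

*Step 7: the loss at the end of the path.* Return to the unscaled losses, and let

$$h=\tfrac12\sum_jA^je_js_j(z_0)^2\le(n+1)\xi\le\zeta .$$

Then $\sum_j\phi_j(z_0)=1+h$ and $\Phi(z_0)\le n\xi\Delta^2/(2\Pi)\le n\xi\Pi\theta\le\theta$. Since $s_j(z_n)=1$ for every $j$, we also have $F(z_n)\ge A^n+h$. The weighted AM–GM inequality gives

$$\frac{F(z_n)}{F(z_0)}\ge\frac{A^n+h}{(1+h)(1+\theta)}\ge A^{n/(1+h)}e^{-\theta}\ge\exp\Big(\theta\big[(1-17\zeta)n\zeta^2-1\big]\Big).$$

For $X\ge X_0(\epsilon,\Pi_0)$, the right side is at least $X^{(1-18\zeta)\theta}>1$. The learning error is thus positive, so $\Gamma>0$ by Corollary 6. The losses are nonnegative, so $\Gamma\le F^\star\le F(z_0)$. Therefore

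$$1+\mathcal E^\star\ge1+\frac{F(z_n)-F^\star}{F^\star}\ge\frac{F(z_n)}{F(z_0)}\ge X^{(1-\epsilon)\theta}.\qquad∎$$

**Proof (Corollary 8).** Corollary 6 bounds the ratio above by $\log(1+8\Pi_0^2X)/\log(1+X)$. This is at most $8\Pi_0^2$ and tends to 1 as $X\to\infty$.

Theorem 7(ii) gives the matching lower limit. It also gives a positive lower bound for $X\ge X_1:=\max(2,X_0(\frac12,\Pi_0))$. For $X<X_1$, Theorem 7(i) and $\Delta\ge\theta$ give

$$\log(1+\mathcal E^\star)\ge\frac{\theta X}{2(1+2X_1)}\ge\frac{\theta\log(1+X)}{2(1+2X_1)}.$$

The last assertion follows because $X$ is proportional to $\kappa$ when $\pi$ and $\Pi$ are fixed. ∎
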